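\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\pen}{pen}
\newcommand{\y}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\XVIC}{\mathrm{XVIC}}
\allowdisplaybreaks

\title{\bf Comparing Misspecified Models with Many Parameters:\\ Variational Predictive Risk to All Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Mallick, Zeng and Zhang (2025) estimate the Kullback--Leibler risks of two variational Bayes predictive distributions with bias $o(1)$, for a fixed number $P$ of parameters. We allow $P\le n^{1-\delta}$, where $n$ is the sample size and $\delta>0$ is arbitrary. For smooth, possibly misspecified models, including linear, logit and probit regression, we expand both risks to all orders in $1/n$. The expansion concerns the exact optimizer over any block mean-field family. For every $k$ it yields an information criterion with bias $O(P^{k+1+\eta}/n^k)$, for any $\eta>0$. With $k$ large enough, this criterion is asymptotically unbiased throughout the above range, and its leading stochastic error is that of an oracle who knows the pseudo-true parameter. The original criteria have bias $O(P^{2+\eta}/n)$. Both bounds are sharp up to $P^\eta$. In particular, the original posterior predictive criterion can lose its asymptotic unbiasedness once $P$ is of order $\sqrt n$.
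\end{abstract}

\section{Introduction}

A model that is known to be wrong can still be judged by its predictions. Predictive information criteria do this by estimating the expected Kullback--Leibler (KL) divergence between the data generating process (DGP) and a predictive distribution. AIC \citep{akaike} and DIC \citep{spieg} do so for plug-in predictions from correct models, and \citet{takeuchi} and \citet{lyz} allow misspecification. \citet{kitagawa} and \citet{yano} treat the joint Bayesian predictive distribution of a whole future sample.

With large data sets the posterior is often replaced by a variational Bayes (VB) approximation, whose normal limit was studied by \citet{wang}, \citet{han} and \citet{zhang}. On this basis \citet{lmzz} derived two criteria for misspecified models: VDIC$_M$ for the VB plug-in predictive distribution, and VPIC for the VB posterior predictive distribution. Their main theorems state that each criterion has bias $o(1)$ when the dimension $P$ is fixed.

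Large data sets, however, invite large models, and there the posterior predictive risk is hard to estimate. It involves $2n$ observations, $n$ for fitting and $n$ predicted jointly, so no split of the sample reproduces it. It is also the logarithm of an integral that is typically exponentially small in $P$ relative to the maximum of the integrand. A normal approximation in total variation does not control such an integral.

This paper makes three contributions. First, we expand both risks to all orders in $1/n$, with coefficients and remainders controlled for $P\le n^{1-\delta}$. Second, we construct for each $k\ge1$ an extrapolated variational information criterion (XVIC) with
\[
|\text{bias}|\le C\,P^{k+1+\eta}/n^{k}\qquad\text{for every }\eta>0 .
\]
For fixed $P$ this replaces $o(1)$ by $O(n^{-k})$. For growing $P$ it gives asymptotic unbiasedness at every polynomial rate below $n$. Third, we show that VDIC$_M$ and VPIC obey the same bound with $k=1$, and that the exponents for XVIC and VPIC cannot be improved. In a linear regression, VPIC has bias $-(5/4+o(1))P^2/n$.

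The closest result in high dimension is that of \citet{kats}, who expand the logarithm of a Laplace integral with a remainder of the same order as ours. Their exponent is a given function whose derivatives are bounded in operator norm. Ours is defined implicitly by the variational problem and must be averaged over two samples. Moreover, the higher empirical derivatives of a regression likelihood need not be bounded in operator norm when $P\gg\sqrt n$. Cancelling bias by combining sample sizes is the jackknife principle \citep{quen,jiao}. \citet{kolt} and \citet{koltli} carry it to all orders for smooth functionals in high dimension; see also \citet{chang}. \citet{lin} show that the ordinary jackknife works for functionals of Z-estimators up to dimension about $n^{2/3}$. These works do not treat variational posteriors. What we add is the expansion that makes the principle applicable to the VB risk.

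Our proof uses several known devices: the Langevin description of mean-field optimizers \citep{lacker}, the perturbative solution of a Langevin equation \citep{parisi}, leave-one-out analysis of estimators and of iterates \citep{elk,ma}, and thermodynamic integration \citep{gelman}.

Section 2 recalls the VB predictive distributions and the existing criteria. Section 3 gives the risk expansion and Section 4 the criteria. Section 5 shows sharpness in two examples, and Section 6 concludes. Proofs are in the Appendix.

\section{Variational Bayes for Misspecified Models: A Review}

\subsection{VB Predictive Distributions}

Let $\y=(y_1,\dots,y_N)$ be i.i.d.\ from a DGP $g$, and let $\y_{rep}$ be an independent copy. We write $N$ for a generic sample size and $n$ for the observed one. A candidate model has log-likelihood $\ln p(\y|\theta)=\sum_tl_t(\theta)$, where $\theta\in\Theta\subseteq\R^P$, and prior density $\pi$. Covariates, if present, are part of $y_t$, and densities are conditional on them.

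Split $\theta$ into blocks $\theta_1,\dots,\theta_J$. The VB posterior $q$ is any measurable choice of a minimizer of $KL[q,p(\cdot|\y)]$ over all product distributions $q_1\otimes\dots\otimes q_J$. The choice $J=P$ is the mean-field family of \citet{lmzz}, and $J=1$ gives the exact posterior. With $\bar\theta$ the mean of $q$, the plug-in and posterior predictive densities are
\[
p_1(\y_{rep}|\y)=p(\y_{rep}|\bar\theta),\qquad p_2(\y_{rep}|\y)=\int p(\y_{rep}|\theta)\,q(d\theta).
\]
Up to a term that depends only on the DGP and $N$, twice their expected KL divergence from $g$ is
\[
R_a(N)=E_{\y}E_{\y_{rep}}\big[-2\ln p_a(\y_{rep}|\y)\big],\qquad a=1,2 .
\]

\subsection{First-Order Information Criteria}

Let $\theta^*$ be the pseudo-true value, and put
\[
l^*=El_t(\theta^*),\qquad H=-E\nabla^2l_t(\theta^*),\qquad B=\Var\nabla l_t(\theta^*).
\]
Our $H$ is the negative of the matrix $\mathbf H_n$ of \citet{lmzz}. Write $H^d$ for its block-diagonal part, and define
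\begin{align*}
\pen_1(H,B)&=2\tr(BH^{-1}),\\
\pen_2(H,B)&=\ln\big|I+H(H^d)^{-1}\big|+2\tr\Big[\big(H^{-1}+(H^d)^{-1}\big)^{-1}H^{-1}BH^{-1}\Big].
\end{align*}
With $\bar H=-n^{-1}\sum_t\nabla^2l_t(\bar\theta)$ and $\bar B=n^{-1}\sum_t\nabla l_t(\bar\theta)\nabla l_t(\bar\theta)'$, let
\[
\IC_a=-2\ln p(\y|\bar\theta)+\pen_a(\bar H,\bar B).
\]
For $J=P$, $\IC_1$ is VDIC$_M$ and $\IC_2$ is VPIC. The four-term penalty of VPIC reduces to $\pen_2$ because, with $D=H^d$,
\[
H-H(H+D)^{-1}H=D-D(H+D)^{-1}D=(H^{-1}+D^{-1})^{-1}.
\]
Since $\bar H$ can be singular with positive probability, we set the penalty to zero unless $\bar H\succeq n^{-1}I$.

\section{Risk of VB Predictive Distributions with Many Parameters}

The following conditions involve constants $c_0\in(0,1]$, $C_0\ge1$, $d$, $C_r$ and $C_{r,p}$. They do not involve the sample size. Vector norms $|\cdot|$ are Euclidean, and $\|\cdot\|$ is the operator norm.

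\medskip\noindent\textbf{Assumption 1}: $\Theta=\Theta_1\times\dots\times\Theta_J$ with each $\Theta_j$ closed and convex, and $\Theta$ contains the ball of radius $c_0$ about $\theta^*$.

\smallskip\noindent\textbf{Assumption 2}: On $\Theta$, $l_t(\theta)=-\phi(X_t'(\theta-\theta^*),y_t)$, where $X_t=X(y_t)$ is a $P\times d$ matrix and $E\exp(|X_t'u|^2/C_0)\le2$ for all unit vectors $u$.

\smallskip\noindent\textbf{Assumption 3}: $\phi(\cdot,y)\in C^\infty(\R^d)$, and $EM_{t,r}^p\le C_{r,p}$ for all $r\ge2$ and $p\ge1$, where
\[
M_{t,r}=|\phi(0,y_t)|+|\nabla\phi(0,y_t)|+\max_{2\le i\le r}\sup_x\|\nabla^i\phi(x,y_t)\|+\sup_{\theta\in\Theta}\{l_t(\theta)-l_t(\theta^*)\}.
\]

\noindent\textbf{Assumption 4}: $E\nabla l_t(\theta^*)=0$ and $H\succeq c_0I$.

\smallskip\noindent\textbf{Assumption 5}: Either (a) $\phi(\cdot,y)$ is convex for every $y$, or (b) $\Theta$ has diameter at most $C_0P$ and $l^*-El_t(\theta)\ge c_0|\theta-\theta^*|^2$ on $\Theta$.

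\smallskip\noindent\textbf{Assumption 6}: On $\Theta$, $\pi=e^{-\kappa}$ with $\kappa\in C^\infty(\R^P)$. Moreover $|\kappa(\theta^*)|+|\nabla\kappa(\theta^*)|^2\le C_0P$, $\sup\|\nabla^r\kappa\|\le C_r$ for $r\ge2$, and $\int_\Theta e^{c_0|\theta-\theta^*|^2}\pi(\theta)d\theta\le e^{C_0P}$.

\begin{remark}\label{rem:scope}
With $P$ growing and $d=1$, these conditions cover logit and probit regression, and linear regression with a fixed working variance and errors with all moments. It suffices to have sub-Gaussian covariates, bounded $|\theta^*|$, Assumption 4 and a $N(0,\sigma^2I)$ prior. The regression function may be misspecified.

With $P$ fixed, the choice $X_t=I_P$ removes the index structure, and (b) removes convexity. Let $\Theta$ be a compact box. Suppose that $\ln\pi$ and $l_t$ are smooth near $\Theta$, and that $l_t$ and its derivatives have envelopes there with all moments. If $El_t$ has a unique maximizer, which is interior and has a nonsingular Hessian, then the assumptions hold after a smooth cutoff outside $\Theta$. Compared with \citet{lmzz}, we ask for more derivatives and moments, a product parameter space and a positive prior.
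\end{remark}

In all statements, $C$ depends only on $k$, $\delta$, $\eta$ and the constants in the assumptions. It does not depend on $P$, $J$ or the sample size, so the model and the DGP may change with $n$.

\begin{theorem}\label{thm:risk}
Let Assumptions 1--6 hold and let $a\in\{1,2\}$. There are numbers $c_{a,0},c_{a,1},\dots$, not depending on $N$, with the following property. For all $k\ge1$, $\delta\in(0,1)$ and $\eta>0$, we have $|c_{a,j}|\le CP^{j+1+\eta}$ for $j\le k$, and whenever $P\le N^{1-\delta}$,
\begin{gather}
\Big|R_a(N)+2Nl^*-\sum_{j=0}^{k-1}\frac{c_{a,j}}{N^j}\Big|\le C\,\frac{P^{k+1+\eta}}{N^k},\label{eq:exp}\\
\Var\big[\ln p_a(\y_{rep}|\y)-\ln p(\y_{rep}|\theta^*)\big]\le CP^{1+\eta}.\label{eq:var}
\end{gather}
The first coefficient is $c_{a,0}=\pen_a(H,B)-\tr(BH^{-1})$.
\end{theorem}

The coefficient $c_{a,0}$ is the one implied by Theorems 3.1 and 3.2 of \citet{lmzz}. We shall not need formulas for the others. What matters is that only integer powers of $1/N$ occur, and that each costs one more factor of $P$.

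\section{Predictive Information Criteria for Misspecified Models with Many Parameters}

\subsection{Bias of the First-Order Criteria}

\begin{theorem}\label{thm:ic}
Under Assumptions 1--6, for $a\in\{1,2\}$, $\delta\in(0,1)$, $\eta>0$ and $P\le n^{1-\delta}$,
\[
|E\,\IC_a-R_a(n)|\le CP^{2+\eta}/n .
\]
\end{theorem}

Thus VDIC$_M$ and VPIC have bias $O(1/n)$ for fixed $P$, and remain asymptotically unbiased for $P\le n^{1/2-\delta}$. Proposition \ref{prop:vpic} shows that VPIC goes no further.

\subsection{Information Criterion based on Extrapolation}

Fix $k\ge1$, and let $n_0$ be the largest multiple of $(k+2)!$ not exceeding $n$. For $m=2,\dots,k+2$, cut the first $n_0$ observations into $m$ equal folds $\y_{(1)},\dots,\y_{(m)}$, and put $\y_{(m+1)}=\y_{(1)}$. Fit VB on each single fold and predict the next one:
\[
\CV_{a,m}=-2\sum_{i=1}^m\ln p_a(\y_{(i+1)}|\y_{(i)}).
\]
Then $E\,\CV_{a,m}=mR_a(n_0/m)$, which by Theorem \ref{thm:risk} is nearly a polynomial in $m$. Let $\mathcal P$ be the polynomial of degree at most $k$ with $\mathcal P(m)=\CV_{a,m}$ for $m=2,\dots,k+2$. Define
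\[
\XVIC_{a,k}=\frac n{n_0}\,\mathcal P\Big(\frac{n_0}n\Big).
\]
When $n=n_0$, this extrapolates the score to a single fold:
\[
\XVIC_{a,k}=\sum_{i=1}^{k+1}(-1)^{i-1}\binom{k+1}{i}\CV_{a,i+1}.
\]
For example, $\XVIC_{a,2}=3\CV_{a,2}-3\CV_{a,3}+\CV_{a,4}$. Our main result follows.

\begin{theorem}\label{thm:main}
Let Assumptions 1--6 hold, and let $a\in\{1,2\}$, $k\ge1$, $\delta\in(0,1)$ and $\eta>0$. Suppose that $P\le n^{1-\delta}$ and that $n$ exceeds a threshold depending only on $k$ and $\delta$. Then
\[
|E\,\XVIC_{a,k}-R_a(n)|\le C\,\frac{P^{k+1+\eta}}{n^k},\qquad
\Var\big[\XVIC_{a,k}+2\ln p(\y|\theta^*)\big]\le CP^{1+\eta}.
\]
\end{theorem}

\begin{corollary}\label{cor}
If in addition $(k+1)\delta>1$, then $E\,\XVIC_{a,k}=R_a(n)+o(1)$ uniformly over $P\le n^{1-\delta}$, and
\[
\XVIC_{a,k}-R_a(n)=-2\sum_{t=1}^n\{l_t(\theta^*)-l^*\}+\Delta_n,\qquad E\Delta_n^2\le CP^{1+\eta}.
\]
\end{corollary}

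\begin{remark}
The sum in Corollary \ref{cor} is the error made in estimating $-2nl^*$ by a sample average with $\theta^*$ known, and $E\Delta_n^2=o(n)$. Removing the bias therefore costs nothing on the $\sqrt n$ scale. When two candidates have the same pseudo-true density, the sums cancel. Their risk difference is then estimated with root mean squared error $O(P^{1/2+\eta})$, where $P$ is the larger dimension.
\end{remark}

\begin{remark}
XVIC needs $2+3+\dots+(k+2)$ VB fits, each on at most half of the data. For $a=2$ it also needs the held-out predictive densities. These are $P$-dimensional integrals, and our theorems take them as exactly evaluated. VPIC avoids this cost.
\end{remark}

\section{Two Analytical Studies}

Consider linear regression with covariate $x_t\in\R^P$, response $x_t'\theta+e_t$, standard normal errors independent of the covariates, true value $\theta^*=0$ and prior $N(0,I)$. For both designs below, Assumptions 1--6 hold with constants that do not depend on $P$. Let $P\to\infty$ with $P\le n^{1-\delta}$.

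\begin{proposition}\label{prop:vpic}
If $x_t$ is uniform on $\{-1,1\}^P$ and $J=P$, then
\[
E\,\mathrm{VPIC}-R_2(n)=-\Big(\frac54+o(1)\Big)\frac{P^2}{n}.
\]
\end{proposition}

\begin{proposition}\label{prop:sharp}
If $x_t\sim N(0,I)$, $J=1$ and $(k+2)!$ divides $n$, then
\[
E\,\XVIC_{2,k}-R_2(n)=(-1)^k(k-1)!\,(1-2^{-k}+o(1))\frac{P^{k+1}}{n^k}+O(P/n).
\]
\end{proposition}

So VPIC can understate the risk by an unbounded amount when $P\gg\sqrt n$, even in a correct model. Over the class of models considered, the critical dimension exponent is exactly $1/2$ for VPIC and exactly $k/(k+1)$ for $\XVIC_{2,k}$.

\section{Conclusion}

The risks of both VB predictive distributions have expansions to all orders, valid under misspecification and for $P\le n^{1-\delta}$. The existing criteria capture the first term, which suffices only below $P\approx\sqrt n$. Extrapolation in the number of folds captures any prescribed number of terms. We have not treated $P$ proportional to $n$, variational families with a latent variable for each observation, or finite-sample performance.

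\appendix
\section{Proofs of the Theorems and Related Lemmas}

We approximate the predictive loss, to any polynomial accuracy, by a polynomial in sample averages. This polynomial comes from iterating a Langevin equation. Its expectation is exactly a polynomial in $1/N$, and we bound the coefficients by evaluating it at sample sizes comparable to $P$.

\subsection{Notations}

Translate so that $\theta^*=0$. Throughout, $N\ge P$ and $\eps=\sqrt{P/N}$. The indices $t\le N$ refer to $\y$, and $N<t\le2N$ to $\y_{rep}$. Put $\phi_t(x)=\phi(x,y_t)-\phi(0,y_t)$ and
\[
L(\theta)=\frac1N\sum_{t\le N}\phi_t(X_t'\theta),\quad L_{rep}(\theta)=\frac1N\sum_{t>N}\phi_t(X_t'\theta),\quad U=L+\frac\kappa N,\quad \Sigma=\frac1N\sum_{t\le2N}X_tX_t'.
\]
Then $R_a(N)=-2Nl^*+2ES_a$, where $S_a=\ln p(\y_{rep}|\theta^*)-\ln p_a(\y_{rep}|\y)$, that is,
\[
S_1=NL_{rep}(\bar\theta),\qquad S_2=-\ln\int e^{-NL_{rep}}dq .
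\]
Let $\Pi_j$ be the coordinate projection on block $j$. The vector $h_j(u,v)=v+\Pi_j(u-v)$ takes block $j$ from $u$ and the other blocks from $v$. Put $D=H^d$ and $A_\lambda=D+\lambda H$ for $\lambda\in[0,1]$. The eigenvalues of $H$, $D$ and $A_\lambda$ lie in $[c_0,C]$. The quadratic Wasserstein distance is $\mathcal W_2$.

We use a moment version of stochastic domination \citep{eky}. Write $Y\prec x$ if $(E|Y|^p)^{1/p}\le C_{p,\eta}N^\eta x$ for all $p\ge1$ and $\eta>0$, uniformly in the model, in $N$ and in all indices. The constants may also depend on $\delta$ and on the integer $K$ below. This relation is preserved by products, averages, conditional expectations, and maxima over polynomially many terms. It implies $\Pr(|Y|>N^\eta x)=O(N^{-b})$ for every $b$. The letter $Z$ denotes a random variable with $Z\prec1$ that may change between occurrences.

Besides the inequalities of Rosenthal and Bernstein, we use three standard facts \citep{blm,bgl}.
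\begin{itemize}
\item[(F1)] $\int f\,dq\le KL[q,\pi]+\ln\int e^f d\pi$.
\item[(F2)] $\Var T\le\sum_tE(T-T^{(t)})^2$ whenever $T^{(t)}$ does not depend on $y_t$ (Efron--Stein).
\item[(F3)] Let $V$ be $\alpha$-strongly convex on $\R^m$ with Lipschitz gradient and minimizer $x_0$. The law proportional to $e^{-NV}$ is invariant for $dx=-\nabla V(x)d\tau+\sqrt{2/N}\,dW$. It gives mass at most $e^{-N\alpha s^2/2}$ to $\{|x-x_0|>\sqrt{m/(N\alpha)}+s\}$.
\end{itemize}

\subsection{Localization of the VB Posterior}

\begin{lemma}\label{lem:conc}
We have $\|X_t\|_F\prec\sqrt P$ and $\|\Sigma\|\prec1$. For $L$, and likewise for $L_{rep}$,
\[
|\nabla L(0)|\prec\eps,\qquad \sup_{\R^P}\|\nabla^2L\|\prec1,\qquad \sup_{|\theta|\le C_0P}\|\nabla^2L(\theta)-E\nabla^2L(\theta)\|\prec\eps .
\]
\end{lemma}

\begin{proof}
The bound on $X_t$ follows from Assumption 2, and that on $\nabla L(0)$ from Rosenthal's inequality in each coordinate.

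For the last bound, discard the summands with $M_{t,3}>N^\eta$. This changes the Hessian and its mean by $\prec N^{-b}$ for every $b$. For fixed $\theta$ and unit $u$, the remaining summands of $u'\nabla^2L(\theta)u$ have sub-exponential norm at most $CN^\eta$. By Bernstein's inequality, their average deviates from its mean by more than $CN^\eta(\sqrt{s/N}+s/N)$ with probability at most $2e^{-s}$. Take a union bound over a $1/4$-net for $u$ and an $N^{-3}$-net for $\theta$, with at most $e^{CP\ln(2N)}$ pairs. The discretization error in $\theta$ is $\prec N^{-3}P^{3/2}\le\eps$. This proves the last bound.

The same argument gives $\|\Sigma\|\prec1$. Finally, $\|\nabla^2L\|\le\|\Sigma\|\max_tM_{t,2}$.
\end{proof}

For a constant $\rho>0$ to be chosen, let
\[
\chi(\theta)=N(|\theta|-\rho)_+^2,\qquad \tilde U=U+\chi,\qquad\tilde L=L_{rep}+\chi .
\]
Let $\tilde q=\bigotimes_j\tilde q_j$ be the law on $\R^P$ with $\tilde q_j(x)\propto\exp\{-NE_q\tilde U(x,\theta_{-j})\}$.

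\begin{lemma}\label{lem:loc}
We have $E_q|\theta|^2\prec N$ and $S_a\prec N^2$. If $P\le N^{1-\delta}$, there are constants $\rho,\alpha,c>0$ and an event $\mathcal G$, with $\Pr(\mathcal G^c)=O(N^{-b})$ for every $b$, on which the following hold. The functions $\tilde U$ and $\tilde L$ are $\alpha$-strongly convex with $3N$-Lipschitz gradients, and
\[
\mathcal W_2(q,\tilde q)+\Big|S_2+\ln\int e^{-N\tilde L}d\tilde q\Big|\le Ce^{-N^c}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: crude bounds.} The law $q$ minimizes $\mathcal J(q)=KL[q,\pi]+NE_qL$ over product laws. The uniform law on the cube $[-c_0N^{-1/2},c_0N^{-1/2}]^P\subseteq\Theta$ is a competitor, so
\begin{equation}\label{eq:J}
\mathcal J(q)\le CP\ln(2N)+N\eps|\nabla L(0)|+P\sup\|\nabla^2L\| .
\end{equation}
On $\Theta$ we have $NL\ge-\sum_tM_{t,2}$. Hence $KL[q,\pi]\prec N$, and (F1) gives $E_q|\theta|^2\prec N$. Both $S_a$ are at least $-\sum_tM_{t,2}$. By Jensen's inequality and Lemma \ref{lem:conc}, both are at most $ZN(1+E_q|\theta|^2)$. Thus $S_a\prec N^2$.

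\emph{Step 2: the event.} We may assume that $N$ is large, taking $\mathcal G$ empty otherwise. Fix $\eta=\delta/100$. Let $\mathcal G$ be the event that, for both samples, the three displayed quantities in Lemma \ref{lem:conc} are at most $N^\eta\eps$, $N^\eta$ and $N^\eta\eps$. We work on $\mathcal G$, and call a quantity negligible if it is at most $Ce^{-N^c}$ for some $c>0$.

The map $E\nabla^2L$ is $C$-Lipschitz, because $EM_{t,3}|X_t'u|^3\le C$ for unit $u$. We can therefore choose $\rho\le c_0/2$ so that $\nabla^2L\succeq(c_0/2)I$ on $\{|\theta|\le2\rho\}$. Almost everywhere $0\preceq\nabla^2\chi\preceq2NI$, and $\nabla^2\chi\succeq NI$ for $|\theta|\ge2\rho$. This gives the convexity and Lipschitz claims with $\alpha=c_0/4$. We also have, for both $L$ and $L_{rep}$,
\begin{equation}\label{eq:growth}
L(\theta)\ge c\min(|\theta|^2,1)-N^{3\eta}\eps^2\qquad(\theta\in\Theta).
\end{equation}
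For $|\theta|\le\rho$ this follows from Taylor's formula. Under Assumption 5(a) it extends along rays by convexity. Under 5(b) it follows from $|L-EL|(\theta)\le N^\eta\eps(|\theta|+|\theta|^2)$.

\emph{Step 3: tails of $q$.} As in \citet{han}, we start from the optimality equation for one factor. With the other factors fixed, $\mathcal J=\int q_j\ln q_j+\int w\,dq_j$, where
\[
w(x)=E_{q_{-j}}[\ln q_{-j}(\theta_{-j})+NU(x,\theta_{-j})].
\]
The entropies are finite because $\mathcal J(q)$ and $E_q|\theta|^2$ are. Minimizing over $q_j$ gives $q_j=e^{\mathcal J(q)-w}$ on $\Theta_j$. By Jensen's inequality,
\[
q_j(x)\le e^{\mathcal J(q)}\int_{\Theta_{-j}}(\pi e^{-NL})(x,\theta_{-j})\,d\theta_{-j}.
\]
Put $r=N^{\delta/8}\eps\le N^{-3\delta/8}$, so that $Nr^2=N^{\delta/4}P$. By \eqref{eq:J}, $\mathcal J(q)\le N^{3\eta}P$. By \eqref{eq:growth}, on $\{|x|>r\}$ the density $q_j$ is then at most a negligible multiple of the marginal prior. Hence $q(|\theta_j|>r)$ is negligible, and $E_q|\theta|^4\le N^C$ by Assumption 6.

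Next, $NE_qL\le\mathcal J(q)$ and \eqref{eq:growth} give $q(|\theta|>r)\le1/2$. The variables $\zeta_j=|\theta_j|^2\,1\{|\theta_j|\le r\}$ are independent under $q$ and lie in $[0,r^2]$. Stop their partial sums at the first passage above $r^2$, at which time the sum is at most $2r^2$. Induction on $i$ gives $q(\sum_j\zeta_j>2ir^2)\le2^{-i}$. Taking $i=\lfloor1/(2r)\rfloor$ shows that $q(|\theta|>\sqrt r)$ is negligible. In particular $E_q|\theta|\le2\sqrt r$.

\emph{Step 4: comparison.} The function $x\mapsto E_q\tilde U(x,\theta_{-j})$ is $\alpha$-strongly convex. Since $\chi$ is radial, it does not contribute to the gradient at $x=0$, whose norm is therefore at most $CN^\eta\sqrt r=o(1)$. By (F3), $\tilde q_j(|x|>\rho/2)\le e^{-cN}$, and $\tilde q_j$ has a bounded fourth moment.

For $|x|\le\rho/2$, the quantity $NE_q\chi(x,\theta_{-j})\le N^2E_q[|\theta|^2\,1\{|\theta|>\rho/2\}]$ is negligible. On this ball $q_j\propto\exp\{-NE_qU(x,\theta_{-j})\}$, and both $q_j$ and $\tilde q_j$ have negligible mass outside it. Thus $\tilde q/q-1$ is uniformly negligible on $\{\max_j|\theta_j|\le\rho/2\}$, and the total variation distance between $q$ and $\tilde q$ is negligible. A maximal coupling and the fourth moments give the bound on $\mathcal W_2$.

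Finally, compare $\int e^{-NL_{rep}}dq$ with $\int e^{-N\tilde L}d\tilde q$. Their parts over $\{|\theta|\le\rho/2\}$ have a ratio negligibly different from one. The remaining parts are at most $e^{-cN}$, by \eqref{eq:growth} and by strong convexity respectively. The ball of radius $r$ contributes at least $\frac12\exp(-2N^{1+\eta}r^2)=e^{-o(N)}$ to the first integral. The logarithms therefore differ negligibly.
\end{proof}

\subsection{A Polynomial Approximation of the Predictive Loss}

Fix $K\ge2$. A hat denotes the Taylor polynomial of degree $K+1$ at zero. Define
\[
G_\lambda(u,v)=\sum_j\Pi_j\nabla\hat U(h_j(u,v))+\lambda\nabla\hat L_{rep}(u)-A_\lambda u-(H-D)v .
\]
The subtracted terms equal $\sum_j\Pi_jHh_j(u,v)+\lambda Hu$. A superscript $(t)$ means that the summand of observation $t$ is deleted, with the divisor $N$ unchanged.

Introduce the seminorms
\[
\|u\|_t=|X_t'u|+\Big(\sum_j|X_t'\Pi_ju|^2\Big)^{1/2},\qquad\|(u,v)\|_t=\|u\|_t+\|v\|_t .
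\]
They satisfy
\begin{equation}\label{eq:semi}
\|u\|_t\le2\|X_t\|_F|u|,\qquad\frac1N\sum_t\|u\|_t^2\le4\|\Sigma\||u|^2 .
\end{equation}
Call a random vector $u$ \emph{flat} if $|u|+\max_t\|u\|_t\prec\eps$. Call it \emph{$t$-free} if it is a function of the observations other than $y_t$ and of randomness independent of all observations. By Assumption 2, a $t$-free vector satisfies $\|u\|_t\le Z|u|$.

\begin{lemma}\label{lem:G}
We have $G_\lambda(0,0)\prec\eps$. On the segment between two flat pairs, simultaneously for all $z\in\R^{2P}$,
\[
|\nabla G_\lambda\,z|\le Z\eps|z|,\qquad|\nabla^2G_\lambda[z,z]|\le Z|z|\big(|z|+\max_s\|z\|_s\big).
\]
The same holds for $G_\lambda^{(t)}$, with the maximum taken over $s\ne t$. On the segment between two flat vectors,
\begin{equation}\label{eq:Lhat}
\sup\|\nabla^2\hat L-H\|\prec\eps,
\end{equation}
and likewise for $\hat L_{rep}$ and the deleted versions.
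\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem:conc} and Assumption 6. The prior contributes at most $Z\sqrt J/N\le Z\eps$ to the norm of each derivative of $G_\lambda$. The part of $G_\lambda$ that is linear and comes from the likelihood is
\[
\mathcal Ev+\mathcal E^d(u-v)+\lambda\mathcal E_{rep}u,\qquad\mathcal E=\nabla^2L(0)-H,\quad\mathcal E_{rep}=\nabla^2L_{rep}(0)-H .
\]
Its norm is $\prec\eps$, and deleting one summand changes it by $\prec P/N\le\eps$.

Put $g_t(x)=\nabla\hat\phi_t(x)-\nabla\phi_t(0)-\nabla^2\phi_t(0)x$. The nonlinear part that comes from $\y$ is
\[
\frac1N\sum_{t\le N}\sum_j\Pi_jX_t\,g_t(x_t+b_{tj}),\qquad x_t=X_t'v,\quad b_{tj}=X_t'\Pi_j(u-v).
\]
By flatness, $|x_t|+(\sum_j|b_{tj}|^2)^{1/2}\le Z\eps$. In this range $\|\nabla g_t\|\le Z\eps$ and $\|\nabla^2g_t\|+\|\nabla^3g_t\|\le Z$. For any $\beta_t,\beta_{tj}\in\R^d$, the Cauchy--Schwarz inequality and the orthogonality of the blocks give
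\begin{equation}\label{eq:cs}
\Big|\frac1N\sum_{t,j}\Pi_jX_t(\beta_t+\beta_{tj})\Big|^2\le\frac{2\|\Sigma\|}N\sum_t\Big(|\beta_t|^2+\sum_j|\beta_{tj}|^2\Big).
\end{equation}
Let $\dot x_t$ and $\dot b_{tj}$ be the derivatives of $x_t$ and $b_{tj}$ in the direction $z$. The first derivative of the nonlinear part has the form in \eqref{eq:cs}, with
\[
\beta_t=\nabla g_t(x_t)\dot x_t,\qquad|\beta_{tj}|\le Z\big(|b_{tj}||\dot x_t|+\eps|\dot b_{tj}|\big).
\]
So does the second derivative, with
\[
\beta_t=\nabla^2g_t(x_t)[\dot x_t,\dot x_t],\qquad|\beta_{tj}|\le Z\big(|b_{tj}||\dot x_t|^2+|\dot b_{tj}||\dot x_t|+|\dot b_{tj}|^2\big).
\]
The bracket in \eqref{eq:cs} is at most $Z\eps^2\|z\|_t^2$ in the first case and $Z\|z\|_t^4$ in the second. Now apply \eqref{eq:semi}. The part that comes from $\y_{rep}$ is the case $x_t=X_t'u$, $b_{tj}=0$. Lastly, $\|\nabla^2\hat L-\nabla^2L(0)\|\le\|\Sigma\|\max_t\|\nabla g_t\|$, which gives \eqref{eq:Lhat}.
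\end{proof}

Let $W$ be a two-sided Brownian motion in $\R^P$, independent of the data, and let $E_W$ denote expectation given the data. We define processes $\omega_i^\lambda(\tau)$, $\tau\in\R$, starting from $\omega_0^\lambda=0$. Let $\vartheta_i$ be the copy of $\omega_i^0(0)$ built from the same data and an independent Brownian motion $\tilde W$. Set
\begin{equation}\label{eq:iter}
\begin{aligned}
f_i^\lambda(\tau)&=E_{\tilde W}G_\lambda(\omega_i^\lambda(\tau),\vartheta_i),\qquad\mu_{i+1}=-H^{-1}E_Wf_i^0(0),\\
\omega_{i+1}^\lambda(\tau)&=\int_{-\infty}^\tau e^{-A_\lambda(\tau-s)}\Big\{\sqrt{2/N}\,dW(s)-\big[f_i^\lambda(s)+(H-D)\mu_{i+1}\big]ds\Big\}.
\end{aligned}
\end{equation}
Given the data, these processes are stationary and have all moments. Taking expectations gives $E_W\omega_i^0=\mu_i$. The matrix $A_0=D$ is block diagonal, and block $j$ of $G_0(u,v)$ depends on $u$ only through block $j$. By induction, block $j$ of $\omega_i^0$ depends only on the data and on block $j$ of $W$.

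Let $\omega_i^{\lambda,(t)}$ be obtained from \eqref{eq:iter} with $G_\lambda^{(t)}$ in place of $G_\lambda$. It is $t$-free.

\begin{lemma}\label{lem:iter}
Uniformly in $1\le i\le K$, $\lambda$, $\tau$ and $t$:
\begin{itemize}
\item[(i)] $\omega_i^\lambda(\tau)$ and $\omega_i^{\lambda,(t)}(\tau)$ are flat;
\item[(ii)] $z'\big(\omega_i^\lambda(\tau)-\omega_i^{\lambda,(t)}(\tau)\big)\prec1/N$, uniformly over $t$-free $z$ with $|z|\le1$;
\item[(iii)] $f_i^\lambda(\tau)-f_{i-1}^\lambda(\tau)\prec\eps^{i+1}$.
\end{itemize}
Statements (i) and (ii) also hold for $\mu_i$.
\end{lemma}

\begin{proof}
We first show that (ii) and $|\omega|\prec\eps$ imply (i). Write $\Delta=\omega-\omega^{(t)}$. Apply (ii) to the coordinate vectors, and to the normalized columns of $X_s$ and $\Pi_jX_s$ for $s\ne t$. Since $\sum_j\|\Pi_jX_s\|_F^2=\|X_s\|_F^2$, this gives
\begin{equation}\label{eq:Delta}
|\Delta|+\max_{s\ne t}\|\Delta\|_s\prec\sqrt P/N .
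\end{equation}
By \eqref{eq:semi}, $\|\Delta\|_t\prec P/N\le\eps$. Also $|\omega^{(t)}|\prec\eps$, and hence $\|\omega^{(t)}\|_t\prec\eps$ because $\omega^{(t)}$ is $t$-free. Thus $\|\omega\|_t\prec\eps$ for every $t$. So $\omega$ is flat, and then so is $\omega^{(t)}$.

Now argue by induction from the trivial case $i=0$. Put $w=(\omega_i^\lambda(\tau),\vartheta_i)$. Lemma \ref{lem:G} gives $G_\lambda(w)\prec\eps$, and the Gaussian term in \eqref{eq:iter} has covariance $A_\lambda^{-1}/N$. Hence $|\omega_{i+1}^\lambda|\prec\eps$. For (ii), write
\[
G_\lambda(w)-G_\lambda^{(t)}(w^{(t)})=(G_\lambda-G_\lambda^{(t)})(w)+\nabla G_\lambda^{(t)}(w^{(t)})\,(w-w^{(t)})+\text{remainder},
\]
and pair this with a $t$-free $z$ with $|z|\le1$. We bound the three terms in turn.

For $t\le N$, the first term gives
\[
\frac1N\Big|\sum_j(X_t'\Pi_jz)'\nabla\hat\phi_t(x_t+b_{tj})\Big|\le\frac ZN\Big(|X_t'z|+\sum_j|X_t'\Pi_jz||b_{tj}|\Big)\prec\frac1N .
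\]
The case $t>N$ is the same with $b_{tj}=0$. In the second term, the vector $\nabla G_\lambda^{(t)}(w^{(t)})'z$ is $t$-free and has norm $\prec\eps$. The induction hypothesis bounds this term by $\eps/N$. The remainder is $\prec P/N^2\le1/N$, by Lemma \ref{lem:G} and \eqref{eq:Delta}.

Apply the resulting bound inside \eqref{eq:iter} to the $t$-free vectors $e^{-A_\lambda(\tau-s)}z$ and $H^{-1}(H-D)e^{-A_\lambda(\tau-s)}z$. Their norms are at most $Ce^{-c_0(\tau-s)}$. The expectations in \eqref{eq:iter} can be taken over fresh Brownian motions independent of $z$. This proves (ii) for $i+1$, and hence (i).

For (iii), start from $\omega_1^\lambda-\omega_0^\lambda\prec\eps$. If $\omega_i^\lambda-\omega_{i-1}^\lambda\prec\eps^i$ for all $\lambda$, then Lemma \ref{lem:G} gives (iii), and \eqref{eq:iter} gives $\omega_{i+1}^\lambda-\omega_i^\lambda\prec\eps^{i+1}$. The claims for $\mu_i=E_{\tilde W}\vartheta_i$ follow from Jensen's inequality.
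\end{proof}

Define
\[
T_1=\hat L_{rep}(\mu_K),\qquad T_2=\int_0^1E_W\hat L_{rep}(\omega_K^\lambda(0))\,d\lambda .
\]

\begin{lemma}\label{lem:approx}
Given $\delta$ and $b$, for every sufficiently large $K$ and all $P\le N^{1-\delta}$,
\[
|S_a-NT_a|+|\bar\theta-\mu_K|\prec N^{-b}.
\]
\end{lemma}

\begin{proof}
Off $\mathcal G$, use H\"older's inequality with the crude bounds of Lemma \ref{lem:loc} and with flatness. We now work on $\mathcal G$, conditionally on the data. For a law $\gamma$ on $\R^P$, put
\[
\Phi(x;\gamma)=\sum_j\Pi_j\int\nabla\tilde U(h_j(x,v))\,\gamma(dv).
\]
This is the gradient of an $\alpha$-strongly convex function of $x$, and $|\Phi(x;\gamma)-\Phi(x;\gamma')|\le3N^{3/2}\mathcal W_2(\gamma,\gamma')$.

Write $\omega^\lambda=\omega_K^\lambda$, and let $\gamma_\lambda$ be its marginal law. Then
\begin{equation}\label{eq:sde}
d\omega^\lambda=-\big[\Phi(\omega^\lambda;\gamma_0)+\lambda\nabla\tilde L(\omega^\lambda)\big]d\tau+e^\lambda d\tau+\sqrt{2/N}\,dW,
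\end{equation}
where the residual $e^\lambda$ is stationary and $e^\lambda\prec N^2\eps^K$. Indeed, by \eqref{eq:iter} it has three parts. The first is $f_K^\lambda-f_{K-1}^\lambda$. The second consists of the Taylor remainders of $\nabla\phi_t$ and $\nabla\kappa$ at arguments of size $\prec\eps$, and is $\prec P\eps^{K+1}$. The third comes from $\chi$, for which $|\nabla\chi(h)|\le2N|h|^{K+1}/\rho^K$.

Let $\nu_\lambda\propto e^{-\lambda N\tilde L}\tilde q$. For $\tau\ge0$, let $x^\lambda$ solve
\[
dx^\lambda=-\big[\Phi(x^\lambda;q)+\lambda\nabla\tilde L(x^\lambda)\big]d\tau+\sqrt{2/N}\,dW,
\]
with $x^\lambda(0)\sim\nu_\lambda$ independent of $W$. By (F3), $x^\lambda(\tau)\sim\nu_\lambda$ for all $\tau\ge0$. Put $\mathcal D_\lambda^2(\tau)=E_W|x^\lambda(\tau)-\omega^\lambda(\tau)|^2$, so that $\mathcal W_2(\nu_\lambda,\gamma_\lambda)\le\mathcal D_\lambda(\tau)$ for every $\tau$.

For $\lambda=0$, the pairs formed by block $j$ of $x^0$ and block $j$ of $\omega^0$ are independent across $j$. Conditioning on each pair in turn gives
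\[
E_W\big[(x^0-\omega^0)'\{\Phi(x^0;\tilde q)-\Phi(\omega^0;\gamma_0)\}\big]=E_W\big[(x^0-\omega^0)'\{\nabla\tilde U(x^0)-\nabla\tilde U(\omega^0)\}\big]\ge\alpha\mathcal D_0^2 .
\]
The noise cancels when \eqref{eq:sde} is subtracted from the equation for $x^0$. Therefore
\[
\frac{d}{d\tau}\mathcal D_0^2\le-2\alpha\mathcal D_0^2+2\mathcal D_0\big\{(E_W|e^0|^2)^{1/2}+3N^{3/2}\mathcal W_2(q,\tilde q)\big\}.
\]
Letting $\tau\to\infty$ and using Lemma \ref{lem:loc}, we get $|\bar\theta-\mu_K|\le\mathcal W_2(q,\gamma_0)\prec N^2\eps^K$.

For general $\lambda$, the map $\Phi(\cdot;q)+\lambda\nabla\tilde L$ is $\alpha$-strongly monotone. The same differential inequality therefore holds for $\mathcal D_\lambda$, with $(E_W|e^\lambda|^2)^{1/2}+3N^{3/2}\mathcal W_2(q,\gamma_0)$ in the braces. Hence $\mathcal W_2(\nu_\lambda,\gamma_\lambda)\prec N^4\eps^K$.

Differentiating in $\lambda$ gives
\begin{equation}\label{eq:ti}
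-\ln\int e^{-N\tilde L}d\tilde q=N\int_0^1\!\int\tilde L\,d\nu_\lambda\,d\lambda .
\end{equation}
Replace $\nu_\lambda$ by $\gamma_\lambda$, using the $3N$-Lipschitz gradient of $\tilde L$. Then replace $\tilde L$ by $\hat L_{rep}$, using flatness and Taylor's formula. With Lemma \ref{lem:loc} this gives $S_2-NT_2\prec N^{10}\eps^K$. The bound on $\bar\theta-\mu_K$ gives the same for $S_1-NT_1$. Since $\eps\le N^{-\delta/2}$, any $K\ge2(b+10)/\delta$ suffices.
\end{proof}

\begin{lemma}\label{lem:poly}
For a given model and all $N\ge P$, $ET_a$ and $\Var T_a$ are polynomials in $1/N$. Their coefficients do not depend on $N$, and their degrees are bounded in terms of $K$. Moreover $T_a\prec P/N$ and $\Var T_a\prec P/N^2$.
\end{lemma}

\begin{proof}
Write $\sigma=\sqrt{2/N}$, and consider finite sums of terms
\[
\sigma^iN^{-j}\cdot N^{-m}\sum_{t_1,\dots,t_m}F(y_{t_1},\dots,y_{t_m};W),\qquad i,j,m\ge0 .
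\]
Here each index runs through one of the two samples, and $W$ stands for all Brownian motions present. The kernel $F$ does not depend on $N$, has all moments also when indices coincide, and satisfies $F(\cdot;-W)=(-1)^iF(\cdot;W)$. This class is closed under sums and products, and under the integrals and expectations in \eqref{eq:iter} and in $T_2$. It contains the Gaussian term of \eqref{eq:iter} and the coefficients of the polynomials $G_\lambda$ and $\hat L_{rep}$. It therefore contains $T_a$ and $T_a^2$, with $i,j,m$ bounded in terms of $K$.

Terms with odd $i$ have mean zero. In the other terms, group the index tuples by their pattern of coincidences. The mean of $F$ depends only on the pattern, and the number of tuples with a given pattern is a polynomial in $N$ of degree at most $m$. This proves the claims on polynomial structure.

By \eqref{eq:Lhat} and Lemma \ref{lem:conc}, a flat $u$ satisfies $\nabla\hat L_{rep}(u)\prec\eps$ and $\hat L_{rep}(u)\prec\eps^2$. Hence $T_a\prec\eps^2$. For the variance, let $u$ be $\omega_K^\lambda(0)$ or $\mu_K$. Then
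\[
|\hat L_{rep}(u)-\hat L_{rep}^{(t)}(u^{(t)})|\le\frac{|\hat\phi_t(X_t'u)|}N+\big|\nabla\hat L_{rep}^{(t)}(u^{(t)})'(u-u^{(t)})\big|+Z|u-u^{(t)}|^2 .
\]
The gradient here is $t$-free. By Lemma \ref{lem:iter} and \eqref{eq:Delta}, each term is $\prec\eps/N$. Now (F2) gives $\Var T_a\prec\eps^2/N$.
\end{proof}

\begin{lemma}\label{lem:coef}
Let $Q(x)=\sum_{j\le m}\beta_jx^j$, let $i\ge0$ be an integer, and let $\eta\in(0,1)$. Suppose that $|Q(1/N)|\le AN^\eta(P/N)^i$ for all $N\ge P$. Then $\beta_j=0$ for $j<i$, and $|\beta_j|\le C_mAP^{j+\eta}$ for all $j$.
\end{lemma}

\begin{proof}
The first claim follows by letting $N\to\infty$. For the second, take $N=P,2P,\dots,(m+1)P$. The polynomial $x\mapsto Q(x/P)$ is then bounded by $(m+1)AP^\eta$ at $x=1,1/2,\dots,1/(m+1)$. Lagrange interpolation at these points bounds its coefficients $\beta_jP^{-j}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:risk}}

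We may assume $\eta<1$. Choose $K$ as in Lemma \ref{lem:approx} with $b=k+2$. By Lemmas \ref{lem:poly} and \ref{lem:coef},
\[
2N\,ET_a=\sum_{j\ge0}c_{a,j}N^{-j},\qquad|c_{a,j}|\le CP^{j+1+\eta},
\]
with a bounded number of terms. For $P\le N^{1-\delta}$, this differs from $R_a(N)+2Nl^*$ by at most $CN^{-k-1}$. Dropping the terms with $j\ge k$ proves \eqref{eq:exp}. For $j\le k$, the $c_{a,j}$ are the coefficients of the asymptotic expansion of $R_a(N)+2Nl^*$ as $N\to\infty$ with the model fixed. They therefore do not depend on $K$, $k$ or $\delta$. Lemma \ref{lem:coef} with $i=2$ and $A=C/P$ gives $\Var(NT_a)\le CP^{1+\eta}$, and \eqref{eq:var} follows.

To identify $c_{a,0}$, fix the model and let $N\to\infty$, so that constants may now depend on $P$. The vectors $\xi=\sqrt N\nabla L(0)$ and $\xi_{rep}=\sqrt N\nabla L_{rep}(0)$ are independent, with mean zero and covariance $B$. Put $\ell(u)=\xi_{rep}'u+u'Hu/2$. By \eqref{eq:Lhat}, $N\hat L_{rep}(u)-\ell(\sqrt Nu)\prec N^{-1/2}$ for flat $u$. Also $\omega_K^\lambda-\omega_1^\lambda\prec1/N$.

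By \eqref{eq:iter}, up to a shift of order $N^{-1/2}$ caused by the prior, the law of $\sqrt N\omega_1^\lambda$ given the data is normal, with mean $-A_\lambda^{-1}(DH^{-1}\xi+\lambda\xi_{rep})$ and covariance $A_\lambda^{-1}$. This is the law proportional to $e^{-\lambda\ell}\Gamma$, where $\Gamma$ is normal with mean $-H^{-1}\xi$ and covariance $D^{-1}$. As in \eqref{eq:ti}, $2NT_2$ thus equals, up to $o(1)$ in mean,
\begin{align*}
-2\ln\int e^{-\ell}d\Gamma={}&\ln|I+HD^{-1}|-\xi_{rep}'H^{-1}\xi_{rep}\\
&+(\xi-\xi_{rep})'H^{-1}(H^{-1}+D^{-1})^{-1}H^{-1}(\xi-\xi_{rep}).
\end{align*}
Its expectation is $\pen_2(H,B)-\tr(BH^{-1})$. Likewise $2N\,ET_1\to2E\ell(-H^{-1}\xi)=\tr(BH^{-1})$. \qed

\subsection{Proof of Theorem \ref{thm:ic}}

Write $N=n$, and define
\[
H^\circ=\nabla^2\hat L(\mu_K),\qquad B^\circ=\frac1N\sum_{t\le N}X_t\nabla\hat\phi_t(X_t'\mu_K)\nabla\hat\phi_t(X_t'\mu_K)'X_t'.
\]
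Since $\mu_K$ is flat, $\|H^\circ-H\|\prec\eps$ and $\|B^\circ\|\prec1$. Let $\pen_a^\circ$ be the Taylor polynomial of degree $K$ of $\pen_a$ in its first argument, about $H$. It is affine in the second argument.

At any symmetric matrix within $c_0/2$ of $H$, the $i$th derivative of $\pen_a(\cdot,B^\circ)$ in a direction $\mathcal E$ is at most $C_iP(1+\|B^\circ\|)\|\mathcal E\|^i$ in absolute value, for $i\ge0$. This holds because taking the block-diagonal part is a contraction, every inverse involved has bounded norm, and a trace is at most $P$ times an operator norm. Hence, for all $N\ge P$,
\[
T^\circ:=2\hat L(\mu_K)+N^{-1}\pen_a^\circ(H^\circ,B^\circ)\prec P/N .
\]
The statistic $T^\circ$ belongs to the class in the proof of Lemma \ref{lem:poly}. Lemma \ref{lem:coef} therefore gives $|N\,ET^\circ-c^\circ|\le CP^{2+\eta}/N$, for some $c^\circ$ not depending on $N$. With the model fixed and $N\to\infty$, we have $2N\hat L(\mu_K)+\xi'H^{-1}\xi\to0$ and $\pen_a^\circ(H^\circ,B^\circ)\to\pen_a(H,B)$ in mean. Thus $c^\circ=c_{a,0}$.

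It remains to compare $NT^\circ$ with $\IC_a+2\ln p(\y|\theta^*)=2NL(\bar\theta)+\pen_a(\bar H,\bar B)$. Let $P\le N^{1-\delta}$ and take $K$ large. Lemma \ref{lem:approx} and Taylor's formula give
\[
|L(\bar\theta)-\hat L(\mu_K)|+\|\bar H-H^\circ\|+\|\bar B-B^\circ\|\prec N^{-3}.
\]
Outside an event whose probability is $O(N^{-b})$ for every $b$, both $\bar H$ and $H^\circ$ are within $c_0/2$ of $H$, and $\bar H\succeq N^{-1}I$. There the derivative bounds show that the two penalties differ by $\prec N^{-2}$. On the exceptional event, the convention of Section 2.2 and Lemma \ref{lem:loc} bound the penalty by $ZN^C$. Therefore $E\,\IC_a=-2Nl^*+N\,ET^\circ+O(1/N)$. Now apply \eqref{eq:exp} with $k=1$. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor}}

For $n$ large, $P\le(n_0/m)^{1-\delta/2}$ for all $m\le k+2$. Theorem \ref{thm:risk} then gives
\[
E\,\CV_{a,m}=-2n_0l^*+\sum_{j<k}\frac{c_{a,j}}{n_0^j}\,m^{j+1}+O\Big(\frac{P^{k+1+\eta}}{n^k}\Big).
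\]
Interpolation reproduces the polynomial part exactly, and its weights at $n_0/n\in[1/2,1]$ are bounded in terms of $k$. Hence
\[
E\,\XVIC_{a,k}=-2nl^*+\sum_{j<k}c_{a,j}n^{-j}+O(P^{k+1+\eta}/n^k).
\]
Comparison with \eqref{eq:exp} at $N=n$ proves the bias bound.

Next, $\CV_{a,m}+2\sum_{t\le n_0}l_t(\theta^*)$ is a sum of $m$ variables, each distributed as $2S_a$ at sample size $n_0/m$. Its variance is at most $CP^{1+\eta}$ by \eqref{eq:var}. The interpolation weights sum to one. Since $n-n_0$ is bounded, $(n/n_0)\sum_{t\le n_0}l_t(\theta^*)-\sum_{t\le n}l_t(\theta^*)$ has bounded variance. This proves the variance bound.

Finally, $P^{k+1}/n^k\le n^{1-(k+1)\delta}$. Taking $\eta$ small gives the corollary. \qed

\section{Calculations for Linear Regression}

Let $\mathbf X$ and $\mathbf X_{rep}$ be the design matrices of the two samples, and let $\mathbf e$ be the error vector of the first.

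\subsection{Proof of Proposition \ref{prop:vpic}}

Put $S=\mathbf X'\mathbf X/n$ and $w=P^2/n$, and define $S_{rep}$ in the same way. The matrix $S$ has unit diagonal, $E\tr(S-I)^2=P(P-1)/n$, and $\|S-I\|\prec\eps$ by Lemma \ref{lem:conc}. The criterion and the loss have polynomially bounded moments. We may therefore restrict expectations to the event that $\|S-I\|$ and $\|S_{rep}-I\|$ are at most $1/2$. For $f$ smooth on $[1/2,3/2]$, Taylor's formula gives
\begin{equation}\label{eq:trf}
E\tr f(S)=Pf(1)+\tfrac12f''(1)\,w+o(w).
\end{equation}
Perturbing $f$ by $O(1/n)$ changes this by $O(P/n)=o(w)$.

The posterior is normal with precision $nS+I$ and mean $\bar\theta=(nS+I)^{-1}\mathbf X'\mathbf e$. The mean-field optimizer is thus $N(\bar\theta,I/(n+1))$. The predictive law is $N(\mathbf X_{rep}\bar\theta,\Omega)$ with $\Omega=I+\mathbf X_{rep}\mathbf X_{rep}'/(n+1)$. With $F=S_{rep}\{S_{rep}+(1+1/n)I\}^{-1}$,
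\[
\tr\Omega^{-1}=n-\tr F,\qquad\mathbf X_{rep}'\Omega^{-1}\mathbf X_{rep}=(n+1)F .
\]
By sign and permutation symmetry, $EF=\beta I$, and $\beta\to1/2$. By \eqref{eq:trf} with $f(s)=1/s$, $(n+1)E|\bar\theta|^2=P+w+o(w)$. Put $\Lambda=n(1+\ln2\pi)+E\ln|I+S|$. Then
\[
R_2(n)=\Lambda-\beta P+\beta(P+w)+o(w)=\Lambda+\tfrac12w+o(w).
\]

For VPIC we have $\bar H=S$ and $\bar H^d=I$. With residuals $\hat e_t$,
\[
\mathrm{VPIC}=n\ln2\pi+\sum_t\hat e_t^2+\ln|I+S|+\frac2n\sum_t\hat e_t^2\,x_t'S^{-1}(I+S)^{-1}x_t .
\]
Here $\sum_tE[\hat e_t^2|\mathbf X]=n-P+\tr(nS+I)^{-2}$. Because $|x_t|^2=P$,
\[
E[\hat e_t^2|\mathbf X]=1-x_t'\{2(nS+I)^{-1}-nS(nS+I)^{-2}\}x_t=1-\frac Pn\{1+O(\|S-I\|+n^{-1})\}.
\]
The weights of the $\hat e_t^2$ in the last term of VPIC are nonnegative and sum to $2\tr(I+S)^{-1}$. By \eqref{eq:trf}, this sum has mean $P+w/4+o(w)$. The last term therefore has mean $P-\frac34w+o(w)$, and $E\,\mathrm{VPIC}=\Lambda-\frac34w+o(w)$. Subtracting $R_2(n)$ gives the claim. \qed

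\subsection{Proof of Proposition \ref{prop:sharp}}

For $J=1$, the predictive density is a ratio of marginal likelihoods. Hence $R_2(N)=\mathcal F(2N)-\mathcal F(N)$, where, with $V=\mathbf X'\mathbf X$ for a sample of size $N$,
\[
\mathcal F(N)=E[-2\ln p(\y)]=N(1+\ln2\pi)-P+E\big[\ln|I+V|+\tr(I+V)^{-1}\big].
\]
The bracket exceeds $\ln|V|$ by an amount between $0$ and $2\tr V^{-1}$. For a Wishart matrix, $E\tr V^{-1}=P/(N-P-1)$ and $E\ln|V|=\sum_{i=0}^{P-1}E\ln\chi^2_{N-i}$. For $P=o(N)$ it follows that
\begin{align*}
R_2(N)-N(1+\ln2\pi)&=\sum_{i=0}^{P-1}\ln\frac{2N-i}{N-i}+O(P/N)\\
&=P\ln2+\sum_{j\ge1}\frac{1-2^{-j}}{jN^j}\sum_{i=0}^{P-1}i^j+O(P/N).
\end{align*}
Insert this into $E\,\CV_{2,m}=mR_2(n/m)$. The terms with $j<k$ are extrapolated exactly, and those with $j>k$ total $o(P^{k+1}/n^k)$. The term $j=k$ is $m^{k+1}$ times
\[
\frac{1-2^{-k}+o(1)}{k(k+1)}\cdot\frac{P^{k+1}}{n^k}.
\]
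Extrapolating $m^{k+1}$ from $m=2,\dots,k+2$ to $m=1$ has error $-\prod_{m=2}^{k+2}(1-m)=(-1)^k(k+1)!$. Multiplying the last two quantities gives the claim. \qed

\end{document}
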